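# How Much Time Does a Robust Bus Schedule Cost? The Worst-Case Pareto Front for Metric Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-stage bus evacuation model of Goerigk, Deghdak and T'Kindt, a planner can schedule trips that may run empty, so that fewer trips have to be changed once the scenario is known. We ask how much time this redundancy costs. We assume that travel times are metric and that only the numbers of evacuees are uncertain, each within a constant factor. Time is measured against a reference value that equals the full-information optimum when there is one bus per load.

Suppose there are at most $N$ bus loads, at most $\Gamma$ of which are not known in advance, and allow $q\Gamma$ changes. We show that the worst-case slowdown over all instances and scenario sets is $\Theta(\log N)$ for $0\le q\le 1/4$, and $\Theta(1+\log N/\log q)$ for $q\ge\log^2N$. In between, we determine it up to a factor $O(\log\log N)$. On planar road networks a constant slowdown suffices, without any changes.

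## 1 Introduction

An evacuation plan has to be prepared before the number of evacuees is known, and it is hard to revise once the buses are moving. Bus evacuation models go back to [Bis11]; for a version with delayed information, see [GG14]. Following the concept of recoverable robustness [LLMS09], Goerigk, Deghdak and T'Kindt [GDT13] proposed a model with two criteria: the evacuation time, and the number of changes that a schedule needs in the worst scenario. The criteria conflict because a schedule may contain redundant trips. The authors compute efficient solutions by scenario generation. In their experiments, a moderate increase in time removes the need for changes altogether.

Is this always so, and if not, how much time does a change save? We are not aware of any general bound on the shape of this Pareto front.

The closest results come from process flexibility [JG95], where few links between supply and demand have to cope with uncertain demand. Expanders with linearly many links achieve a $(1-\varepsilon)$-fraction of the performance of full flexibility for every bounded demand vector [CCTZ11]. Sharper results are known for random demand [CZZ15, LNWX26]. These designs may use any link at the same cost, and they lose some demand. In an evacuation, links have lengths and nobody may be left behind. Two-stage metric matching with recourse is studied in [MSV19], for total cost in complete graphs and without redundant edges. The idea of routing exactly through a sparse network of intermediate nodes goes back to concentrators [Pin73], where there is no geometry.

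**Contributions and overview.** Section 2 states the model and the main result, and Section 3 provides two tools. In Section 4 we show that, for metric travel times and bounded relative uncertainty, linearly many trips of logarithmic stretch serve every scenario exactly. On planar networks, constant stretch suffices. In Section 5 we trade stretch for recovery, using a new inequality for disjoint chains in metric spaces. Section 6 contains the lower bounds. The tight ones use specially designed scenario sets; for the particular uncertainty set of [GDT13] we prove a lower bound of $\Omega(\sqrt{\log N})$. Section 7 discusses the assumptions, and Section 8 lists what remains open.

## 2 The Robust Problem and Its Pareto Front

### 2.1 The Model

We write $[L]=\{1,\dots,L\}$ and $f(A)=\sum_{v\in A}f(v)$. The logarithm $\log$ has base 2.

There are collection points $i\in[S]$, shelters $j\in[T]$ with integer capacities $u_j$, and $B$ buses. A *trip* $(i,j)$ has length $d_{ij}$. A *schedule* gives each bus at most one trip per round, and we do not restrict the number of rounds. Its *evacuation time* is the largest total length assigned to one bus.

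A *scenario* is an integer vector $l$ of bus loads. A multiset of trips *serves* $l$ if some of its trips can be loaded so that $l_i$ loaded trips leave each point $i$ and at most $u_j$ enter each shelter $j$. The other trips run empty, but still take time.

We are given integer bounds $0\le\underline l\le\bar l$ and an arbitrary set $\mathcal U$ of scenarios between them. All of them can be served, and one is the nominal scenario $\hat l$. We call $\underline l_i$ of the loads at $i$ *sure*, and any further loads *extra*. Let
$$N=\max_{l\in\mathcal U}\sum_i l_i,\qquad \Gamma=N-\sum_i\underline l_i .$$

As in [GDT13], the *recovery distance* of two schedules is the Hamming distance of their incidence vectors, indexed by point, shelter, round and bus. In particular, adding a trip costs one.

**Definition 1.** $C(\Delta)$ is the least $C$ with the following property. There is a schedule $x$ that serves $\hat l$ in time at most $C$, and every $l\in\mathcal U$ is served in time at most $C$ by a schedule within recovery distance $\Delta$ of $x$.

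This is the Pareto front of problem $RP(\mathcal U)$ in [GDT13], with a common bound on the nominal and worst-case times. The value $C(0)$ corresponds to strict robustness, and $C(\infty)$ to full information.

Let $D$ be the least number such that every scenario can be served by trips of length at most $D$. We assume $D>0$ and $N\ge2$. Our reference time is
$$C_0=D\,\lceil N/B\rceil .$$
Clearly $D\le C(\infty)\le C_0$, so $C_0=C(\infty)$ if $B\ge N$. For any fleet size, $C(\infty)\ge\lceil N/B\rceil\min d_{ij}$. Thus $C_0$ and $C(\infty)$ also have the same order whenever every trip takes a constant fraction of $D$, for example because of boarding times.

An instance is *metric* if the $d_{ij}$ are distances in a pseudometric on the collection points and shelters. It is *$\kappa$-bounded*, for an integer $\kappa\geq1$, if $\bar l_i\le\kappa\,\underline l_i$ for all $i$.

### 2.2 The Main Result

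Let $\rho(N,q)$ be the supremum of $C(q\Gamma)/C_0$ over all metric, 2-bounded instances with at most $N$ loads.

**Theorem 2.** *For $N\ge6$,*
$$\rho(N,q)=\begin{cases}\Theta(\log N)&\text{if } 0\le q\le 1/4,\\[1mm] \Theta\!\left(1+\dfrac{\log N}{\log q}\right)&\text{if } q\ge\log^2N.\end{cases}$$
*For the remaining values of $q$, it lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$.*

In the worst case, then, one change for every four extra loads saves only a constant factor over no changes at all. For a constant slowdown, $N^{\Omega(1)}$ changes per extra load are necessary and sufficient. The lower bounds use instances with $B\ge N$, so they are gaps to the true optimum under full information. The proof is completed in Section 6.

## 3 From Sparse Graphs to Schedules

We think of shelter $j$ as $u_j$ separate *places*, so that serving a scenario means matching loads to places. The first lemma allows us to forget about buses.

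**Lemma 3.** *Let $c$ be a positive integer, and let $H$ be a multiset of at most $cN$ trips that serves $\hat l$. Suppose that every scenario is served by $H$ together with at most $\Delta$ added trips. If all these trips have length at most $\beta D$, then $C(\Delta)\le(c+1)\beta C_0$.*

*Proof.* Distribute $H$ evenly over the buses. In each scenario, discard the added trips that run empty. At most $N$ remain, and we distribute them evenly over new rounds. No bus makes more than $(c+1)\lceil N/B\rceil$ trips. □

A *weighting* of a finite set $V$ assigns a number $w(vv')\ge0$ to each unordered pair of distinct elements, such that $\sum_{v'}w(vv')\le1$ for every $v$. We write $w(P,Q)$ for the weight between disjoint sets $P$ and $Q$. For $\pi:V\to\mathbb R$, let
$$\|\pi\|_w=\sum_{vv'}w(vv')\,|\pi(v)-\pi(v')|.$$

**Lemma 4.** *For every weighting $w$ and every $\varepsilon\in(0,1]$, there is a graph $F$ on $V$ with $O(|V|/\varepsilon^2)$ edges, all of positive weight, such that:*

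*(a) If $V$ is partitioned into $P,K,Q$ and no edge of $F$ joins $P$ to $Q$, then $w(P,Q)\le\varepsilon|K|$.*

*(b) If $y\ge0$ and $|\pi(v)-\pi(v')|\le y(v)+y(v')$ for all edges $vv'$ of $F$, then $\|\pi\|_w\le2y(V)$.*

*Proof.* By the sparsification theorem of Batson, Spielman and Srivastava [BSS12], there are nonnegative weights $w'$ on $O(|V|/\varepsilon^2)$ pairs from the support of $w$ whose cut function satisfies
$$\operatorname{cut}(A)\le\operatorname{cut}'(A)\le(1+\varepsilon)\operatorname{cut}(A)\qquad\forall A\subseteq V.$$
Let $F$ be the support of $w'$. In case (a) we have $\operatorname{cut}'(P)+\operatorname{cut}'(Q)=\operatorname{cut}'(K)$. Hence
$$2w(P,Q)=\operatorname{cut}(P)+\operatorname{cut}(Q)-\operatorname{cut}(K)\le\operatorname{cut}'(K)-\operatorname{cut}(K)\le\varepsilon|K|.$$
For (b), integrating over the level sets of $\pi$ gives $\|\pi\|_w\le\|\pi\|_{w'}$. This is at most $2y(V)$, since $\operatorname{cut}'(\{v\})\le2$ for every $v$. □

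## 4 Strictly Robust Schedules

We use the sure loads as relays. An extra load takes the place of a sure load, which takes the place of another one, and so on until a free place is reached. A single sparse set of trips must support all such chains that a scenario needs at the same time.

**Definition 5.** A metric instance is *$\alpha$-separable*, where $\alpha\ge1$, if the following holds for every $\eta\in(0,1)$. The points with $\bar l_i>0$ have a random partition into clusters of diameter at most $\alpha D/\eta$, in which any two points at distance at most $2D$ are separated with probability at most $\eta$.

For every $\delta>0$, an $n$-point metric has a random partition into clusters of diameter at most $\delta$ that separates points at distance $t$ with probability $O(\log n)\cdot t/\delta$ [Bar96]. For shortest-path metrics of edge-weighted planar graphs, $O(\log n)$ can be replaced by $O(1)$ [KPR93, Rao99]. A $\kappa$-bounded instance has at most $N$ points with $\bar l_i>0$. So we may take $\alpha=O(\log N)$ for it, and $\alpha=O(1)$ if it is planar.

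**Theorem 6.** *Every metric, $\kappa$-bounded, $\alpha$-separable instance satisfies $C(0)=O(\kappa^6\alpha)\,C_0$. For fixed $\kappa$, this is $O(\log N)\,C_0$ in general and $O(C_0)$ on planar road networks.*

*Proof.* **Groups.** Consider all $\bar l_i$ potential loads at each point $i$, and join each of them to the places within distance $D$. The sure loads can be matched, so some maximum matching $M$ of this graph covers them. Let $Y$ be the set of places that $M$ covers.

The loads of any scenario can also be matched in this graph. By the Mendelsohn–Dulmage theorem [MD58], some matching covers both these loads and $Y$. As $M$ is maximum, that matching uses no place outside $Y$. From now on we use only the places in $Y$.

Divide the potential loads at $i$ into $\underline l_i$ *groups*, each of size at most $\kappa$ and with exactly one sure load. Let $V$ be the set of groups, so $|V|\le N$. Give each place in $Y$ to the group of its partner in $M$. Group $v$ then owns $s(v)\in[\kappa]$ places, all within distance $D$ of its collection point.

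**The trips.** Put $\eta=1/(10\kappa)$ and take the random partition of Definition 5. It induces a random partition of $V$, and we write $X(v)$ for the cluster of $v$. Then
$$w(vv')=\mathbb E\big[\mathbf 1\{X(v)=X(v')\}/|X(v)|\big]$$
is a weighting. Let $F$ be given by Lemma 4 with $\varepsilon=\eta^2/3$.

For every group $v$, let $H$ contain one trip from $v$ to each place owned by $v$ or by a neighbor of $v$ in $F$. These are $O(\kappa^5N)$ trips, each of length at most $(10\kappa\alpha+1)D$. By Lemma 3, it suffices to show that $H$ serves every scenario.

**Hall's condition.** Fix a scenario. Choose its loads among the potential ones so that all sure loads are included. Group $v$ then has $a(v)\in[\kappa]$ loads.

Let $P\subseteq V$, let $K$ be the set of its $F$-neighbors outside $P$, and let $Q$ be the rest. By Hall's theorem, it suffices to prove
$$a(P)\le s(P)+s(K).\tag{1}$$
Define
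$$\varphi(v)=\Pr\big[\,|X(v)\cap P|\ge|X(v)\cap Q|\,\big].$$
Let $\psi$ equal $1$ on $P$, $0$ on $Q$, and $\varphi$ on $K$. Put $e=|\psi-\varphi|$. Then
$$e(V)=\mathbb E\sum_X\min\{|X\cap P|,|X\cap Q|\}.$$

For a cluster $X$, let $p\le p'$ be the two numbers in this minimum. If $p>\eta|X\cap K|$, then $|X|\le(3/\eta)p'$. So in every case,
$$p\le\eta|X\cap K|+\frac3\eta\cdot\frac{pp'}{|X|}.$$
Summing over the clusters and using Lemma 4(a) gives
$$e(V)\le\eta|K|+\frac3\eta\,w(P,Q)\le2\eta|K|.\tag{2}$$

Now match the loads of the scenario into $Y$ by trips of length at most $D$. If a load of group $v$ goes to a place owned by $v'$, call $(v,v')$ a *move*. Its ends are within distance $2D$, so $|\varphi(v)-\varphi(v')|\le\eta$. Every group occurs at most $2\kappa$ times as an end of a move.

We bound the sum of $\psi(v)-\psi(v')$ over all moves.

- At most $2\kappa|K|$ moves have an end in $K$. Each contributes at most $\eta+e(v)+e(v')$.
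- A move from $P$ to $Q$ contributes $1$. Here $1\le\eta+e(v)+e(v')$, so $1\le2(e(v)+e(v'))$.
- All other moves contribute at most $0$.

By (2), the sum is at most $2\kappa\eta|K|+4\kappa e(V)\le10\kappa\eta|K|=|K|$. Each place is used at most once, so
$$\sum_va(v)\psi(v)\le\sum_vs(v)\psi(v)+|K|.$$
Since $a(v)\ge1$, $s(v)\ge1$ and $0\le\psi\le1$, we conclude that
$$a(P)\le s(P)+\sum_{v\in K}\big(1+(s(v)-1)\psi(v)\big)\le s(P)+s(K).$$
This is (1). □

The construction depends on $\mathcal U$ only through $D$, and it generates no scenarios. It serves every vector between $\underline l$ and $\bar l$ that can be served by trips of length at most $D$.

**Example 7.** In [GDT13], $d_{ij}$ is interpreted as $t(i,j)+t(j,c)$, where $c$ is a fixed city center. Suppose the road times $t$ form a metric. Moving each shelter $j$ to the end of a new edge of length $t(j,c)$ shows that the instance is metric. Every point with a sure load is within distance $D$ of $c$. So if the instance is $\kappa$-bounded, the partition with one cluster shows that it is 2-separable. For fixed $\kappa$, we obtain $C(0)=O(C_0)$ on any road network. A growing slowdown therefore requires a region that is large compared with a single trip.

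## 5 Schedules with Recovery

The factor $\log N$ in Theorem 6 arises from clustering at a single scale. We will average over $h$ scales, which divides this loss by $h$. Some steps of a chain are then too long for the chosen scale, and we pay for those with recovery.

### 5.1 An Inequality for Disjoint Chains

An *$r$-chain* is a nonempty sequence of distinct points in which consecutive points are within distance $r$. The *drop* of a function $\pi$ along a chain $v_0,\dots,v_m$ is $\pi(v_0)-\pi(v_m)$.

**Lemma 8.** *Let $V$ be a pseudometric space with at most $N$ points, and let $r>0$ and $h\ge1$. Put*
$$A=4+\frac{78\ln N}{h},\qquad E=2+2^{h+2}\ln(3N).$$
*There is a weighting $w$, supported on pairs within distance $3r$, with the following property. Take any $k$ disjoint $r$-chains and any functions $\pi$ and $y\ge0$ on $V$. Suppose that $|\pi(v)-\pi(v')|\le1+y(v)+y(v')$ whenever $v,v'$ are consecutive on a chain. Then the total drop of $\pi$ along the chains is at most*
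$$A\,\|\pi\|_w+2y(V)+kE.\tag{3}$$

Note that $w$ is chosen before the chains. Passing to a dual metric by a minimax argument is familiar from oblivious routing [Räc08]. The summation over scales in (5) below is a smooth form of the volume telescoping in [FRT04].

*Proof.* **Step 1: Duality.** Call an admissible choice of chains, $\pi$ and $y$ a *test*. The weightings supported on pairs within distance $3r$ form a compact polytope, and (3) is affine in $w$. By the minimax theorem and compactness, it suffices to consider a finitely supported distribution on tests and to find a weighting for which the claim holds in expectation.

Choose $w$ to maximize $\mathbb E\|\pi\|_w$, and let $G$ be the maximum. By linear programming duality, there is $g:V\to\mathbb R_{\ge0}$ with $g(V)=G$ and
$$\mathbb E|\pi(v)-\pi(v')|\le g(v)+g(v')\qquad\text{for }v,v'\text{ within distance }3r.$$
If $G=0$, all drops vanish almost surely. So assume $G>0$, and let $n=|V|$.

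Let $\nu(v)$ minimize $g$ among the points within distance $r$ of $v$. Put $f=\pi\circ\nu$ and $\zeta=|f-\pi|$. Then $\mathbb E\zeta(v)\le2g(v)$.

If $v,v'$ are within distance $r$, then $\nu(v),\nu(v')$ are within distance $3r$, and both have $g$-value at most $\min\{g(v),g(v')\}$. Define
$$\gamma(v)=2g(v)+G/n,\qquad\delta(v,v')=\mathbb E|f(v)-f(v')|+G/n\quad(v\ne v'),$$
and $\delta(v,v)=0$. Then $\delta$ is a metric, $\gamma(V)=3G$, and
$$G/n\le\delta(v,v')\le\min\{\gamma(v),\gamma(v')\}\qquad\text{for consecutive points of any }r\text{-chain}.\tag{4}$$
Neither $\gamma$ nor $\delta$ depends on which test is drawn.

**Step 2: Smoothing.** A *scale* is a number $t=2^j$ with $j\in\mathbb Z$. Define
$$Z_v(\lambda)=\sum_{c\in V}e^{-\lambda\delta(v,c)},\qquad\mu_{v,t}(c)=\frac{e^{-\delta(v,c)/t}}{Z_v(1/t)},$$
$$f_t(v)=\sum_c\mu_{v,t}(c)f(c),\qquad\operatorname{dev}_t(v)=\sum_c\mu_{v,t}(c)\,|f(c)-f(v)|.$$

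Let $z_v=-(\ln Z_v)'$. Then $\mathbb E\operatorname{dev}_t(v)\le\sum_c\mu_{v,t}(c)\delta(v,c)=z_v(1/t)$. The function $\ln Z_v$ is convex and decreases from $\ln n$ to $0$. So $z_v$ is nonincreasing and has integral $\ln n$ over $(0,\infty)$. Using $\lambda z_v(\lambda)\le2\int_{\lambda/2}^{\lambda}z_v$ and summing over all scales, we get
$$\mathbb E\sum_t\frac{\operatorname{dev}_t(v)}{t}\le2\ln n.\tag{5}$$

Next, for $\ell=\delta(v,v')$ we claim that
$$|f_t(v)-f_t(v')|\le\frac\ell t\big(7\operatorname{dev}_t(v)+\operatorname{dev}_t(v')\big)+\mathbf 1\{\ell>t\}\,|f(v)-f(v')|.\tag{6}$$
For $\ell>t$, this follows from $|f_t-f|\le\operatorname{dev}_t$. For $\ell\le t$, the ratio $\mu_{v',t}(c)/\mu_{v,t}(c)$ lies in $[e^{-2\ell/t},e^{2\ell/t}]$, so it differs from $1$ by at most $7\ell/t$. The claim then follows from
$$f_t(v')-f_t(v)=\sum_c\big(\mu_{v',t}(c)-\mu_{v,t}(c)\big)\big(f(c)-f(v)\big).$$

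**Step 3: Choosing scales along a chain.** Fix a test and one of its chains $v_0,\dots,v_m$. We may assume $m\ge1$. For $i\in[m]$, put
$$\ell_i=\delta(v_{i-1},v_i),\qquad s_i=\min\{\ell_1+\dots+\ell_i,\ \ell_i+\dots+\ell_m\}.$$
Then $s_1=\ell_1$ and $s_m=\ell_m$. By (4), $|s_i-s_{i+1}|\le\gamma(v_i)$.

Draw $\theta$ uniformly from $[0,h]$, and give step $i$ the scale $t_i=2^{\lfloor\log s_i-\theta\rfloor}$. Thus $2^{-h-1}s_i<t_i\le s_i$. For every scale $t$,
$$\Pr[t_i=t]\le\frac1h,\qquad\Pr[t_i=t\ne t_{i+1}]\le\frac{2\gamma(v_i)}{th},\qquad\Pr[t_{i+1}=t\ne t_i]\le\frac{2\gamma(v_i)}{th}.\tag{7}$$

Indeed, the conditions $t_i=t$ and $t_{i+1}=t$ describe two unit intervals for $\theta$, shifted against each other by $|\log(s_i/s_{i+1})|$. This gives the first bound. It also shows that the second probability is at most
$$\frac1h\min\{1,|\log(s_i/s_{i+1})|\}\le\frac{2\gamma(v_i)}{hs_i},$$
where we used $-\log(1-x)\le2x$ for $0\le x\le1/2$. That probability is zero unless $t\le s_i$, so the second bound follows. The third is symmetric.

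We now follow $f_{t_i}$ along step $i$. The two ends of the chain and each change of scale cost the corresponding deviations:
$$\begin{aligned}f(v_0)-f(v_m)\le{}&\operatorname{dev}_{t_1}(v_0)+\operatorname{dev}_{t_m}(v_m)+\sum_{i=1}^m|f_{t_i}(v_{i-1})-f_{t_i}(v_i)|\\&+\sum_{i<m:\ t_i\ne t_{i+1}}\big(\operatorname{dev}_{t_i}(v_i)+\operatorname{dev}_{t_{i+1}}(v_i)\big).\end{aligned}$$

Insert (6) and average over $\theta$. In units of $\gamma(v)/(th)$, the coefficient of $\operatorname{dev}_t(v)$ receives:

- at most $7+1$ from the two steps at $v$, by (4) and (7);
- at most $2+2$ from a change of scale at $v$, by (7);
- at most $1$ if $v$ is an end of the chain, since $t_1\le\gamma(v_0)$ and $t_m\le\gamma(v_m)$.

Call step $i$ *large* if $\ell_i>2^{-h-1}s_i$. Only a large step can have $\ell_i>t_i$. Therefore
$$f(v_0)-f(v_m)\le\frac{13}h\sum_{i=0}^m\gamma(v_i)\sum_t\frac{\operatorname{dev}_t(v_i)}t+\sum_{i\text{ large}}|f(v_{i-1})-f(v_i)|.\tag{8}$$

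**Step 4: Counting large steps.** By (4), the prefix sums $\ell_1+\dots+\ell_i$ lie between $G/n$ and $3G$. If step $i\ge2$ is large and $s_i$ equals the prefix sum, then this step increases the natural logarithm of the prefix sum by more than $2^{-h-1}$. So at most $1+2^{h+1}\ln(3n)$ large steps have $s_i$ equal to the prefix sum. The same holds for suffix sums. Hence a chain has at most $E$ large steps.

A large step $vv'$ contributes at most $1+y(v)+y(v')+\zeta(v)+\zeta(v')$ to (8). Replacing $f$ by $\pi$ on the left costs at most $\zeta(v_0)+\zeta(v_m)$. As the chains are disjoint, the total drop of $\pi$ is at most
$$\frac{13}h\sum_{v\in V}\gamma(v)\sum_t\frac{\operatorname{dev}_t(v)}t+2\zeta(V)+2y(V)+kE.$$
By (5), the first two terms have expectation at most
$$\frac{13}h\cdot3G\cdot2\ln n+4G\le AG=A\,\mathbb E\|\pi\|_w.$$
So the claim holds in expectation, as required in Step 1. □

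### 5.2 The Schedule and Its Recovery

The next result needs no bound on $\bar l$.

**Theorem 9.** *For every metric instance and every real $h\ge1$,*
$$C\big(10\cdot2^h\,\Gamma\log N\big)=O\!\left(1+\frac{\log N}h\right)C_0 .$$

*Proof.* **First stage.** Let $V$ be the set of sure loads, with the distances of their collection points. Assign them to distinct *home* places within distance $D$, and call the other places *free*.

With $A$ and $E$ as in Lemma 8, put $b=\lceil2A+3\rceil$ and $r=2Db$. Take $w$ from Lemma 8, and take $F$ from Lemma 4 with $\varepsilon=1$.

Let $H$ contain a trip from each $v\in V$ to its own home and to the home of each $F$-neighbor. Include also at most $N$ trips of length at most $D$ that serve $\hat l$. Then $H$ consists of $O(N)$ trips of length at most $3r+D$.

**Chains.** Fix a scenario, and match its loads to places within distance $D$. Start at an extra load $x$. If its place is the home of a sure load $v_0$, go on to the place to which $v_0$ is matched, and continue until a free place $p$ is reached. The sure loads visited, if any, form a $2D$-chain. Different extra loads give disjoint chains and different free places.

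If fewer than $b$ sure loads are visited, we add a direct trip from $x$ to $p$, which has length at most $r$. Number the remaining chains $c=1,\dots,k$, with extra loads $x_c$ and free places $p_c$. Note that $k\le\Gamma$.

**Recovery.** We match the loads $V\cup\{x_1,\dots,x_k\}$ perfectly to the homes and the places $p_1,\dots,p_k$. The following pairs are allowed:

- $v$ and the home of $v'$, at cost $0$, if $v=v'$ or $vv'\in F$;
- $v$ and the home of any other $v'$ within distance $r$, at cost $1$;
- $x_c$ and the home of one of the first $b$ loads of chain $c$, at cost $0$;
- one of the last $b$ loads of chain $c$ and $p_c$, at cost $0$.

All these trips have length at most $3r+D$. Shifting the loads along the $k$ chains gives a perfect matching. Let $\omega$ be the minimum cost of a perfect matching. Then the scenario is served after adding at most $2\Gamma+\omega$ trips to $H$.

Take an optimal dual solution. Denote the potentials of the loads $v$ and $x_c$ by $\pi(v)$ and $\sigma_c$. Denote those of the home of $v$ and of $p_c$ by $\pi(v)+y(v)$ and $\tau_c$. On every allowed pair, the potential of the load minus that of the place is at most the cost, and
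$$\omega=\sum_c(\sigma_c-\tau_c)-y(V).$$

The pairs with $v=v'$ give $y\ge0$. The edges of $F$ give $|\pi(v)-\pi(v')|\le y(v)+y(v')$, so $\|\pi\|_w\le2y(V)$ by Lemma 4(b). All pairs within distance $r$ satisfy $|\pi(v)-\pi(v')|\le1+y(v)+y(v')$.

Split each chain into $b$ subsequences according to the index modulo $b$. This gives $bk$ disjoint $r$-chains. A subsequence of chain $c$ starts at some $v$ among its first $b$ loads, and ends at some $v'$ among its last $b$ loads. Hence
$$\sigma_c-\tau_c\le\pi(v)-\pi(v')+y(v).$$
Summing over all subsequences and applying Lemma 8 yields
$$b\sum_c(\sigma_c-\tau_c)\le A\|\pi\|_w+3y(V)+bkE\le b\,y(V)+bkE.$$

Thus $\omega\le kE$. We add at most $(2+E)\Gamma\le10\cdot2^h\,\Gamma\log N$ trips. Since $b=O(1+\log N/h)$, Lemma 3 completes the proof. □

## 6 Lower Bounds

In our instances, each scenario forces the loads to move in one of many directions. A short first-stage schedule cannot prepare for all of them.

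Let $k\ge1$ and $L\ge2$. Put a collection point and a shelter at every $v\in[L]^k$, and set $d_{vv'}=1+\|v-v'\|_1$. These times are metric: attach each shelter to the grid by an edge of length 1. Let $W$ be the set of grid points with some coordinate equal to $L$. Define
$$u(v)=2+\mathbf 1\{v\in W\},\qquad l^i(v)=u(v)+\mathbf 1\{v_i=1\}-\mathbf 1\{v_i=L\}\quad(i\in[k]).\tag{9}$$
Let $\mathcal U=\{l^1,\dots,l^k\}$ and $\hat l=l^1$, with $\underline l\equiv2$, $\bar l\equiv4$ and $B=3L^k$.

The instance is 2-bounded and has at most $3L^k$ loads. Moreover, $\Gamma=|W|\le\min\{L^k,kL^{k-1}\}$. To serve $l^i$, each point with $v_i<L$ sends one load a single step in direction $i$, and all other loads use the shelter at their own point. Thus $C_0=D\le2$.

**Lemma 10.** *In this instance, $C=C(\Delta)$ satisfies*
$$(L-1)L^{k-1}\le\frac{3L^kC}{k}+\Delta\min\{C,L-1\}.\tag{10}$$

*Proof.* The first-stage trips have total length at most $BC$. So for some coordinate $i$, the sum of $|v'_i-v_i|$ over these trips $(v,v')$ is at most $BC/k$.

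Scenario $l^i$ fills every shelter. The sum of $v'_i-v_i$ over its loaded trips is therefore
$$\sum_vv_i\big(u(v)-l^i(v)\big)=(L-1)L^{k-1}.$$
At most $\Delta$ of the loaded trips are new, and each of them contributes at most $\min\{C,L-1\}$. □

*Proof of Theorem 2.* Theorem 6 gives $\rho(N,q)=O(\log N)$ for all $q\geq0$.

Let $q\ge\log^2N$. If $q<10^4$, then $N$ is bounded and this estimate suffices. Otherwise, apply Theorem 9 with
$$h=\log\frac{q}{10\log N}\ge\frac14\log q\ge1.$$
This gives $\rho(N,q)=O(1+\log N/\log q)$.

We turn to the lower bounds. For $q\le1/4$, take $L=2$ and $k=\lfloor\log(N/3)\rfloor$. Then $q\Gamma\le2^{k-2}$, and (10) gives $C(q\Gamma)\ge k/12$.

For $q\ge\log^2N$, take $L=\lceil q^2\rceil$ and $k=\lfloor\log(N/3)/\log L\rfloor$. If $k=0$, we use $\rho\ge1$, which holds because $C(\Delta)\ge D=C_0$ whenever there is one bus per load. Otherwise $L\ge qk^2$, so $q\Gamma\le L^k/k$. Now (10) gives $L^k/2\le4L^kC/k$, that is, $C(q\Gamma)\ge k/8$.

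The lower bound for intermediate $q$ follows from the case $q=\log^2N$, since $\rho$ is nonincreasing in $q$. □

When travel times and fleet size are fixed, the uncertainty set defined in [GDT13, Eq. (8)] consists of all integer vectors in a box with a bound on $\sum_il_i$. We call such a set *budgeted*. Theorems 6 and 9 apply to it, and the slowdown is unbounded here as well.

**Theorem 11.** *There are metric, 2-bounded instances with budgeted uncertainty, $B=N$, and arbitrarily large $N$, for which*
$$C(\Gamma/4)=\Omega\big(\sqrt{\log N}\big)\,C(\infty).$$

*Proof.* Use the grid with $L=2$, but set $u\equiv3$. Let $\mathcal U$ consist of all integer vectors with $2\le l\le4$ and total at most $3\cdot2^k$. Then $B=N=3\cdot2^k$ and $\Gamma=2^k$.

The scenarios $l^i$, formed as in (9) from the new capacities, belong to $\mathcal U$ and fill every shelter. So (10) still holds, and $C(\Gamma/4)\ge k/12$. It remains to show that $C(\infty)=D=O(\sqrt k)$.

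Consider a set of $p2^k$ collection points, and put $m=\min\{p,1-p\}$. In any scenario, the number of its loads is at most
$$2^k\min\{4p,1+2p\}=3\cdot2^k(p+m/3).$$
By Hall's theorem, it suffices that its Hamming neighborhood of radius $O(\sqrt k)$ has density at least $p+m/3$.

Harper's vertex-isoperimetric theorem [Har66] implies that enlarging a set of density $p'$ by one step adds density at least $c\min\{p',1-p'\}/\sqrt k$, where $c>0$ is an absolute constant. While $p\le p'\le p+m/3$, this is at least $2cm/(3\sqrt k)$. Hence $\lceil\sqrt k/(2c)\rceil$ steps suffice. □

## 7 Model Extensions

1. **Uncertain travel times and fleet size.** Suppose every scenario has $d\le\bar d$ and at least $\underline B$ buses, and $\bar d$ is metric. Theorems 6 and 9 remain valid if $D$, $\alpha$ and $C_0$ are computed from $\bar d$ and $\underline B$. The schedules then use only $\underline B$ buses, and no trip takes longer than planned. This $C_0$ may exceed the full-information optimum.

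2. **Unbounded relative uncertainty.** Theorem 6 fails without a bound on $\kappa$. Take $2m$ points, $m$ shelters of capacity 1, $m$ buses, and $d\equiv1$. Let any $m$ points have one load each, so that $C_0=1$. A strictly robust schedule needs trips to each shelter from at least $m+1$ points. Otherwise, $m$ points without a trip to that shelter form a scenario that cannot be served. So $C(0)\ge m+1$.

3. **Non-metric travel times.** Theorem 6 also fails without the triangle inequality. In the previous instance, give each point a sure load and a shelter of capacity 1 that is at time 1 from this point and at time $m$ from all others. Let $B=N=3m$. The instance is 2-bounded and has $C_0=1$. A schedule with time less than $m$ uses no long trip, so the same count shows that $C(0)\ge m/3$.

## 8 Conclusion and Further Research

For metric travel times and bounded relative uncertainty, we determined the worst-case Pareto front between evacuation time and recovery distance, relative to the reference time $C_0$. The bounds are tight up to constant factors except for $1/4<\Delta/\Gamma<\log^2N$. Strict robustness costs a logarithmic factor in general, and a constant factor on planar networks and in regions with a single center.

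Several questions remain. What is the exact order in the intermediate range, where our bounds differ by a factor of order $\log\log N$? For budgeted uncertainty, is the slowdown of strict robustness of order $\sqrt{\log N}$, of order $\log N$, or in between? Lemma 8 is an existence statement; can its weighting be computed efficiently? Finally, our constants are large, and it would be useful to know how well the construction of Section 4 performs on real instances.

## References

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. FOCS*, pages 184–193, 1996.

[Bis11] D. R. Bish. Planning for a bus-based evacuation. *OR Spectrum*, 33:629–654, 2011.

[BSS12] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[CCTZ11] M. C. Chou, G. A. Chua, C.-P. Teo, and H. Zheng. Process flexibility revisited: The graph expander and its applications. *Operations Research*, 59(5):1090–1105, 2011.

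[CZZ15] X. Chen, J. Zhang, and Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, 63(5):1159–1176, 2015.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[GDT13] M. Goerigk, K. Deghdak, and V. T'Kindt. A two-stage robustness approach to evacuation planning with buses. Preprint, Technische Universität Kaiserslautern, 2013.

[GG14] M. Goerigk and B. Grün. A robust bus evacuation model with delayed scenario information. *OR Spectrum*, 36:923–948, 2014.

[Har66] L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1:385–393, 1966.

[JG95] W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4):577–594, 1995.

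[KPR93] P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proc. STOC*, pages 682–690, 1993.

[LLMS09] C. Liebchen, M. Lübbecke, R. H. Möhring, and S. Stiller. The concept of recoverable robustness, linear programming recovery, and railway applications. In *Robust and Online Large-Scale Optimization*, LNCS 5868, pages 1–27. Springer, 2009.

[LNWX26] W. Li, X. Niu, Y. Wei, and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995, 2026.

[MD58] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10:230–241, 1958.

[MSV19] J. Matuschke, U. Schmidt-Kraepelin, and J. Verschae. Maintaining perfect matchings at low cost. In *Proc. ICALP*, 2019. arXiv:1811.10580.

[Pin73] M. S. Pinsker. On the complexity of a concentrator. In *Proc. 7th International Teletraffic Congress*, 1973.

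[Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *Proc. STOC*, pages 255–264, 2008.

[Rao99] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *Proc. SoCG*, pages 300–306, 1999.
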